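# Meta-Learning without Query Labels: Minimax Rates and a Gap between Two and Three Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Support/query (S/Q) training has a generalization bound of $O(1/\sqrt n)$ in the task number $n$, because labeled queries give an unbiased estimate of the test error. The known bound for leave-one-out training needs no query labels, but requires a stable inner-task algorithm. This paper determines what can be achieved with neither query labels nor stability. Each training task supplies $m$ labeled support examples and $q$ unlabeled queries. For binary classification and any fixed $q$, we prove that the minimax excess transfer error is
$$\Theta\big(n^{-\frac{q-1}{2q}}+m^{-\frac{q-1}{2}}\big).$$
The rate is attained by a black-box training strategy that applies to every task distribution and every inner-task algorithm, inductive or transductive. Thus two unlabeled queries make consistent meta-training possible, and one does not. When $m$ and $q$ exceed a constant multiple of $\ln^2 n$, the strategy recovers the S/Q rate up to a logarithm. With three or more classes, no fixed number of unlabeled queries suffices: the minimax error stays bounded away from zero however large $n$ and $m$ are.

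## 1 Introduction

A meta-learning algorithm (*meta-algorithm*) uses $n$ training tasks to select an *inner-task algorithm*, which then solves a new task from $m$ labeled examples [2]. The standard training strategy [3] fits the inner-task algorithm on a *support* set and scores it on a labeled *query* set.

Chen et al. [1] showed that the choice of strategy governs the generalization bound. For stable meta-algorithms, S/Q training gives a bound of $O(1/\sqrt n)$ that is free of $m$. Their leave-one-out (LOO) strategy uses support labels only, and its bound has an additional term $\tilde\beta$, the stability of the inner-task algorithm. For a general inner-task algorithm, such as a neural sequence model, $\tilde\beta$ need not tend to zero.

This comparison leaves open whether the query *labels* are needed. The question arises whenever a few-shot system is trained on its own usage records. A user supplies labeled examples and asks several questions, but does not supply the answers. We call training on such episodes *support/unlabeled* (S/U) training, and we determine its minimax rate for every fixed number of queries and every number of classes. Table 1 summarizes the results.

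Table 1: Training strategies, for fixed $q$ and with the complexity of the meta-algorithm suppressed.

| Strategy | Query labels | Inner-task algorithm | Bound |
|---|---|---|---|
| S/Q [1] | used | arbitrary | $O(n^{-1/2})$ |
| LOO [1] | not used | stable | $O(n^{-1/2})+\tilde\beta$ |
| S/U, two classes | not used | arbitrary | $\Theta\big(n^{-\frac{q-1}{2q}}+m^{-\frac{q-1}{2}}\big)$ |
| Any strategy, three or more classes | not used | arbitrary | $\Theta(1)$ |

It may seem that unlabeled queries cannot help, since we assume no relation between inputs and labels. The **key intuition** is as follows. The loss on a query is a function of $m+1$ labels. If labels are signs, the only part of this function that $m$ labels cannot see is a multiple of the product of all $m+1$ signs. Since the examples are exchangeable, we may average this part over the choice of the $q-1$ examples that it omits. The average turns out to be an observable function plus a uniformly small one. Carrying this out on about $N$ examples gives bias $N^{-(q-1)/2}$ and variance $N$, and balancing the two gives the rate.

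Once $m$ exceeds about $qn^{1/q}$, the resulting bound is free of $m$, as in S/Q training. Matching lower bounds show that neither term can be improved, and that a third label value destroys the effect.

## 2 Related Work

Stability bounds for meta-learning begin with Maurer [4] and were developed for episodic training in [1, 5, 6]. The value of splitting each task into training and validation data is studied for linear models in [7, 8]. The works [9, 10] ask how many labeled examples per task are needed to select a representation or a hypothesis class. Their benchmark is the best hypothesis in a class, whereas ours is the error of an algorithm at exactly $m$ shots. Semi-supervised and transductive few-shot methods [11, 12] use unlabeled inputs for prediction, but are meta-trained with query labels. Luo and Barber [13] prove limits on evaluating a black-box algorithm from a single data set.

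The closest mathematical work concerns bounded indistinguishability [14], where two distributions agree on small sets of coordinates and are compared on larger sets. Strong bounds are known for *symmetric* distributions on bits [15, 16]. Labels conditioned on their inputs have no such symmetry. The general reduction from approximate to exact agreement in [17] loses a factor exponential in the number of observed coordinates. Our three-class construction is also related to threshold secret sharing. There, perfect privacy and perfect reconstruction require an alphabet that grows with the threshold [18]. We obtain perfect privacy and a constant average reconstruction advantage with three symbols.

Several tools are adapted from earlier work. Lemma 1 is a higher-order form of the semigroup gradient estimate on the cube [19]. Lemma 2 is a Riesz-product construction of the kind treated in [20]. The use of weights supported on squares in Appendix B.3 comes from dual polynomials for OR [21]. The lower bounds use additive secret sharing and Assouad's method [22].

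## 3 Preliminaries

**Episodes.** Let $\mathcal X$ be an input space and $\mathcal Y$ a set of $K$ labels. A task $\mathcal D$ is a distribution on $\mathcal X\times\mathcal Y$, drawn from an unknown task distribution $\tau$. Different tasks may have unrelated input distributions. As in [1], an episode consists of $m+q$ i.i.d. examples from one task: a support set $S^{tr}$ of size $m$ and queries $(x_1,y_1),\dots,(x_q,y_q)$.

An inner-task algorithm $A$ maps $(S^{tr},x_1,\dots,x_q)$ to a prediction for $x_1$, possibly at random. It is *inductive* if it ignores $x_2,\dots,x_q$, and *transductive* otherwise. For a loss $l$ with values in $[0,1]$, its transfer error is
$$\mathcal R(A,\tau)=\mathbb E\,l\big(A(S^{tr},x_1,\dots,x_q),y_1\big).$$
Shuffling the queries reduces the average loss over all queries to this form.

**Meta-learning.** The meta-sample $\mathbf S$ consists of $n$ independent episodes *with all query labels deleted*. A meta-algorithm $\mathbf A$ outputs an inner-task algorithm $\mathbf A(\mathbf S)$ and competes with a class $\mathcal A$ of at most $2^d$ algorithms, where $d\ge1$ is an integer. If the loss is Lipschitz in $p$ bounded meta-parameters, a $1/n$-net gives such a class with $d=O(p\ln n)$. The minimax excess transfer error is
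$$\mathfrak M_K(n,m,q,d)=\sup_{\mathcal X,\ l,\ |\mathcal A|\le2^d}\ \inf_{\mathbf A}\ \sup_\tau\Big[\mathbb E\,\mathcal R(\mathbf A(\mathbf S),\tau)-\min_{A\in\mathcal A}\mathcal R(A,\tau)\Big].$$
The output need not belong to $\mathcal A$. We write $\operatorname{avg}$ for a uniform average, $c,C$ for positive absolute constants, and
$$\epsilon(n,m,q,d)=\Big(\frac dn\Big)^{\frac{q-1}{2q}}+\Big(\frac qm\Big)^{\frac{q-1}{2}}.$$

## 4 Generalization Bound of Meta-Algorithms with S/U Training

The strategy replaces the unobserved query loss by a surrogate.

**Definition 1** (Surrogate loss). *A $(b,V)$-surrogate of $A$ is a possibly randomized real function $g_A$ of $(S^{tr},x_1,\dots,x_q)$ such that, for every task,*
$$\big|\mathbb E\,g_A-\mathbb E\,l(A(S^{tr},x_1,\dots,x_q),y_1)\big|\le b,\qquad \mathbb E\,g_A^2\le V.$$

**S/U training strategy.** Evaluate $g_A$ on each training episode and clip the value to $[-M,M]$, where $M=\sqrt{Vn/d}$. The training error $\hat{\mathcal R}_{s/u}(A,\mathbf S)$ is the average of these $n$ values. Meta-training minimizes it over $\mathcal A$.

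### 4.1 Generalization Bound via Surrogates

**Theorem 1** (Generalization bound with a surrogate). *Suppose every $A\in\mathcal A$ has a $(b,V)$-surrogate. For any $\tau$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\max_{A\in\mathcal A}\big|\mathcal R(A,\tau)-\hat{\mathcal R}_{s/u}(A,\mathbf S)\big|\le b+\sqrt{\frac{V}{nd}}\,\big(5d+3\ln(1/\delta)\big).$$
*The expectation of the left side is at most $b+8\sqrt{Vd/n}$. The expected excess transfer error of S/U training is at most twice this.*

The proof is in Appendix A. The main difficulty is to show that good surrogates exist.

### 4.2 Surrogates for Arbitrary Inner-Task Algorithms

**Theorem 2** (Existence of surrogates). *Let $K=2$ and let $A$ be any inner-task algorithm.*

*(i) For $q\ge2$ and any integer $1\le N\le m+1$, there is a surrogate with*
$$b=\Big(\frac{e(q-1)}{N}\Big)^{\frac{q-1}{2}},\qquad V=16^qN.$$
*It can be evaluated with $(N+q)^{O(q)}$ arithmetic operations and black-box calls to $A$.*

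*(ii) For any integer $s\ge1$ with $4s^2<\min(m,q)$, there is a surrogate with*
$$b=\sqrt{(2s+1)\,0.7^s},\qquad V=36s^2.$$

The calls run $A$ on the observed inputs with artificial labels. No information about the task is used. Appendix B gives the construction.

### 4.3 Main Result

**Theorem 3** (Generalization bound with S/U training). *Let $K=2$, $2\le q\le m$ and $d\le n$. With a suitable choice of surrogate, for every $\mathcal A$ and $\tau$,*
$$\mathbb E\max_{A\in\mathcal A}\big|\mathcal R(A,\tau)-\hat{\mathcal R}_{s/u}(A,\mathbf S)\big|\le C^q\,\epsilon(n,m,q,d).$$
*If $\min(m,q)\ge C\ln^2(2n)$, the right side can be replaced by $C\ln(2n)\sqrt{d/n}$. In both cases, $\mathfrak M_2$ is at most twice the bound.*

*Proof.* Apply Theorems 1 and 2(i) with $N=\min\{m+1,\lceil q(n/d)^{1/q}\rceil\}$. Then $b\le e^{q/2}\epsilon$ and $\sqrt{Vd/n}\le4^q\sqrt{2q}\,(d/n)^{(q-1)/(2q)}$. For the second bound, use Theorem 2(ii) with $s=\lceil3\ln(2n)\rceil$, so that $0.7^s\le1/n$. ∎

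For fixed $q$, the training error of each candidate is computed with polynomially many calls in $n$.

## 5 Limits of Training without Query Labels

The following lower bounds hold for all meta-algorithms. They use the zero-one loss and a finite input space.

### 5.1 Influence of the Task Number and the Sample Size

**Theorem 4** (Optimality of S/U training). *For $1\le q\le m$ and $d\le n$,*
$$\mathfrak M_2(n,m,q,d)\ge c^q\,\epsilon(n,m,q,d).$$
*For $q=2$, the lower bound $c\,(d/n)^{1/4}$ also holds when all inner-task algorithms are required to be inductive.*

The proof is in Appendix C. Theorems 3 and 4 determine $\mathfrak M_2$ up to a factor depending only on $q$.

For $q=1$, every algorithm is inductive and the lower bound is a constant. Hence no strategy that uses only support sets, LOO included, is consistent for arbitrary inner-task algorithms. For $q=2,3,4,\dots$, the optimal rates in $n$ are $n^{-1/4},n^{-1/3},n^{-3/8},\dots$. They approach the S/Q rate, but no fixed $q$ attains it.

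### 5.2 Influence of the Number of Classes

**Theorem 5** (Failure with three classes). *For $K\ge3$, $q\ge1$, $m\ge9q$ and all $n,d$,*
$$\mathfrak M_K(n,m,q,d)\ge c^q.$$
*For $K=3$, the exponential dependence on $q$ is correct:*
$$\limsup_{n\to\infty}\mathfrak M_3(n,m,q,d)\le4\,(7/8)^{q/12}.$$

The proof is in Appendix D. With unlimited tasks, more shots drive the binary error to zero polynomially, whereas the three-class error has a floor that does not depend on $m$.

## 6 Conclusion

In binary classification, unlabeled queries can replace both the query labels of S/Q training and the inner-task stability of LOO training, at a cost that we have determined for every fixed $q$. With three or more classes, no fixed number of them can.

Two questions remain open. The upper bounds cover inductive and transductive algorithms, but for $q\ge2$ the lower bounds use transductive ones, except for the last statement of Theorem 4. Inductive algorithms may admit faster rates in the remaining cases. For $K\ge4$, we do not determine how the error depends on $q$ as $q$ grows.

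## Broader Impact

The results show when a few-shot system can in principle be evaluated and improved without collecting answers to its users' questions. They are worst-case statements with constants exponential in $q$, and the strategy has not been tested empirically.

# A Proof of Theorem 1

Clipping changes the mean of $g_A$ by at most $V/M=\sqrt{Vd/n}$. The clipped variable has variance at most $V$ and lies within $2M$ of its mean. Put $x=\ln(2^{d+1}/\delta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every gap is at most
$$b+\sqrt{\frac{Vd}{n}}+\sqrt{\frac{2Vx}{n}}+\frac{4Mx}{3n}\ \le\ b+\sqrt{\frac V{nd}}\Big(\frac32d+\frac73x\Big).$$
Here we used $\sqrt{2xd}\le d/2+x$. Since $x\le1.39d+\ln(1/\delta)$, the first claim follows. Integrating over $\delta$ gives the expectation bound. The excess error of an empirical minimizer is at most twice the largest gap. ∎

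# B Proof of Theorem 2

Take $\mathcal Y=\{\pm1\}$. Write $y_U=\prod_{i\in U}y_i$, and identify each function on $\{\pm1\}^W$ with its multilinear polynomial. Let $f^{\ge k}$ be the part of $f$ of degree at least $k$, and $\partial_U$ the mixed derivative in the coordinates of $U$. We say that a function *ignores* $U$ if it does not depend on these coordinates.

**Lemma 1.** *For $|U|=k\ge1$, define*
$$\Gamma_Uf(y)=k\int_0^1(1-\rho)^{k-1}(\partial_Uf)(\rho y)\,d\rho.$$
*Then $\Gamma_Uf$ ignores $U$, and at every point of the cube*
$$f^{\ge k}=\sum_{|U|=k}y_U\,\Gamma_Uf,\qquad\sum_{|U|=k}(\Gamma_Uf)^2\le4\|f\|_\infty^2.$$

*Proof.* The derivative $\partial_Uf$ ignores $U$. For a monomial of degree $t\ge k$, the identity reads $\binom tk k\int_0^1(1-\rho)^{k-1}\rho^{t-k}d\rho=1$. For $t<k$, both sides vanish.

For $\rho<1$, let $w$ have independent sign coordinates with means $\rho y_i$. The functions $\prod_{i\in U}(w_i-\rho y_i)/\sqrt{1-\rho^2}$ are orthonormal, and the corresponding coefficients of $f$ are $(1-\rho^2)^{k/2}(\partial_Uf)(\rho y)$. Bessel's inequality gives
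$$\sum_{|U|=k}(\partial_Uf)(\rho y)^2\le(1-\rho^2)^{-k}\|f\|_\infty^2.$$
By Minkowski's inequality, the Euclidean norm of $(\Gamma_Uf(y))_U$ is at most $\|f\|_\infty\,k\int_0^1(1-\rho)^{k/2-1}d\rho=2\|f\|_\infty$. ∎

**Lemma 2.** *Let $I_1,\dots,I_j$ be disjoint blocks of coordinates, and let*
$$P=\sum_{i_1\in I_1,\dots,i_j\in I_j}a_{i_1\dots i_j}\,y_{i_1}\cdots y_{i_j}$$
*have coefficients in a Euclidean space $\mathcal H$, with $\sum\|a_{i_1\dots i_j}\|^2\le\lambda^2$ for some $\lambda>0$. There is an $\mathcal H$-valued function $\psi$ of these coordinates, odd in each block, such that $\|\psi(y)\|\le e^{j/2}\lambda$ on the cube and every monomial of $\psi-P$ has degree greater than $j$.*

*Proof.* We use induction on $j$. For $j=0$, take $\psi=P$. For $j\ge1$, write $P=\sum_{i\in I_j}y_iP_i$ and apply the induction hypothesis to the $\mathcal H^{I_j}$-valued polynomial $(P_i)_i$. This gives $(\psi_i)_i$ with $\sum_i\|\psi_i(y)\|^2\le\lambda'^2$, where $\lambda'=e^{(j-1)/2}\lambda$.

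On $\mathbb R\oplus\mathcal H$, define the skew-symmetric maps
$$J_i(t,v)=\big(-\langle\psi_i,v\rangle,\ t\psi_i\big)/\lambda'.$$
Let $\psi$ be $\lambda'$ times the $\mathcal H$-component of $\prod_{i\in I_j}(\mathrm{Id}+y_iJ_i)\,(1,0)$, with the product in a fixed order. Skew-symmetry gives $\|\mathrm{Id}\pm J_i\|^2\le1+\|\psi_i\|^2/\lambda'^2$. Hence $\|\psi\|\le\sqrt e\,\lambda'$.

Only products of an odd number of the $J_i$ contribute to the $\mathcal H$-component, and each such term is odd in every block. The terms with one factor sum to $\sum_iy_i\psi_i$, which is $P$ plus monomials of degree greater than $j$. Every other term has degree at least three in $I_j$ and at least one in each earlier block. ∎

## B.1 Reduction to a Polynomial of Low Degree

Fix $1\le j\le q-1$ and $1\le N\le m+1$. Form a *window* of $W=N+j$ examples from $N-1$ support examples and the first $j+1$ queries, and put it in uniformly random order. Let $y\in\{\pm1\}^W$ be its labels and $U$ the set of positions of its queries. Let $\omega$ collect the ordered window inputs, the observed data outside the window, and the random seed of $A$.

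The examples are i.i.d. given the task. Therefore $U$ is a uniform $(j+1)$-subset of $[W]$, independent of $(\omega,y)$. We observe $\omega$, $U$, and the coordinates of $y$ outside $U$. Below, $U$ ranges over $(j+1)$-subsets and $B$ over $j$-subsets of $[W]$.

Let $f_B(y)$ be the loss of $A$ under the following assignment. The first position outside $B$ is query 1, the positions in $B$ are queries $2,\dots,j+1$, and the other $N-1$ positions complete the support set. Then $f_B$ ignores $B$, and its expectation is the expected query loss. Given $\omega$, we can evaluate it at any label vector.

Put $F=\operatorname{avg}_Bf_B$. It suffices to find, for each $\omega$, a decomposition
$$y_{[W]}F=\psi+\operatorname{avg}_U\,y_UG_U,\qquad|\psi|\le b,\qquad\operatorname{avg}_UG_U^2\le V,\tag{1}$$
valid on the whole cube, in which $G_U$ ignores $U$. Indeed, $g_A=y_{[W]\setminus U}\,G_U(y)$ is then observable. Given $(\omega,y)$, it has mean $F-y_{[W]}\psi$ and second moment at most $V$.

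Let $c_B=y_{[W]\setminus B}f_B$. This function ignores $B$ and is bounded by one, and $y_{[W]}F=\operatorname{avg}_By_Bc_B$. Let $a_B\in[-1,1]$ be its constant coefficient, and set
$$P=\operatorname{avg}_B\,a_By_B,\qquad G'_U=N\operatorname{avg}_{i\in U}\Gamma_{\{i\}}c_{U\setminus\{i\}}.$$
The function $G'_U$ ignores $U$. By Lemma 1, $c_B-a_B=\sum_{i\notin B}y_i\Gamma_{\{i\}}c_B$, a sum of $N$ terms. This identity and Jensen's inequality give
$$y_{[W]}F=P+\operatorname{avg}_Uy_UG'_U,\qquad\operatorname{avg}_U(G'_U)^2\le N^2\cdot\frac4N=4N.\tag{2}$$
It remains to write $P=\psi+\operatorname{avg}_Uy_UG''_U$ and take $G_U=G'_U+G''_U$.

## B.2 Proof of Part (i)

Take $j=q-1$ and $k=\lfloor W/j\rfloor$, so that $k\ge N/j$ and $W/j\le2k$. Choose $j$ disjoint blocks of size $k$ uniformly at random. Let $\tilde P$ be the average of $a_By_B$ over the sets $B$ with one element in each block. Its coefficient vector has norm at most $k^{-j/2}$, and its expectation is $P$.

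Apply Lemma 2 to $\tilde P$ and average over the blocks. We obtain $\psi$ with
$$\|\psi\|_\infty\le(e/k)^{j/2}\le(ej/N)^{j/2},\qquad P=\psi-\psi^{\ge j+1}.$$
By Lemma 1, we may take $G''_U=-\binom W{j+1}\Gamma_U\psi$. Since $\binom W{j+1}\le N\binom Wj\le N(2ek)^j$,
$$\operatorname{avg}_U(G''_U)^2\le4\binom W{j+1}\|\psi\|_\infty^2\le4N(2e^2)^j\le4N\,16^j.$$
Together with (2), this proves (1) with second moment at most $N(2+2\cdot4^j)^2$.

**Evaluation.** Draw the blocks once, and replace each $a_B$ by the value of $c_B$ at an independent uniform point. The resulting $\tilde P$ still has mean $P$, and the bounds above hold for every draw. The recursion in Lemma 2 evaluates $\psi$ in $W^{O(q)}$ operations.

To estimate $\Gamma_Jf(y)$ for a set $J$, draw $\rho$ with density $|J|(1-\rho)^{|J|-1}$. Then draw independent signs $w_i$ with means $\rho y_i$ on the coordinates on which $\partial_Jf$ may depend, and return $\partial_Jf(w)$. This estimate is unbiased, is bounded by $\|f\|_\infty$, and costs $2^{|J|}$ evaluations of $f$. In both of our uses it involves only observed labels.

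Average $N$ independent estimates of $G'_U$ and $\binom W{j+1}$ independent estimates of $G''_U$. This adds at most $N(1+16^j)$ to the second moment. The total is at most $16^{j+1}N=16^qN$. ∎

## B.3 Proof of Part (ii)

Take $j=N=4s^2$, so $W=8s^2$. Put $t_i=4s^2+2i^2$ for $0\le i\le s$. These numbers are even and lie in $[W/2,3W/4]$. Let
$$\kappa_0=1,\qquad\kappa_i=2(-1)^i\binom{2s}{s+i}\Big/\binom{2s}{s}\quad(1\le i\le s),$$
so $|\kappa_i|\le2$. A difference of order $2s$ annihilates polynomials of degree below $2s$. Hence $\sum_i\kappa_iQ(t_i)=0$ for every polynomial $Q$ of degree below $s$.

For $v\in\{\pm1\}^W$, let $k_t(v)=\operatorname{avg}_{|I|=t}v_I$. We claim that
$$\Big|\sum_{i=0}^s\kappa_ik_{t_i}(v)\Big|\le(2s+1)\,0.7^s=b^2.\tag{3}$$
Since the $t_i$ are even, we may replace $v$ by $-v$ and assume that $v$ has $a\le W/2$ negative coordinates. Expanding $v_I=\prod_{u:\,v_u=-1}(1-2\cdot\mathbf 1[u\in I])$ shows that $k_t(v)$ is a polynomial in $t$ of degree at most $a$. So the sum vanishes if $a<s$.

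If $a\ge s$, fix $s$ disjoint pairs, each with one negative and one positive coordinate. Say that $I$ *splits* a pair if it contains exactly one member. Exchanging the members of the first split pair reverses the sign of $v_I$. Thus $|k_{t_i}(v)|$ is at most the probability that no pair is split.

Reveal the pairs one at a time. At each step, at least $2s^2-2s+2\ge3W/16$ unrevealed coordinates lie in $I$, and at least that many lie outside it. The next pair is therefore split with probability at least $2\cdot\frac3{16}\cdot\frac{13}{16}>0.3$. This proves (3).

For a signed measure $\sigma$ on the cube, write $\sigma(f)=\sum_y\sigma(y)f(y)$ and $\|\sigma\|=\sum_y|\sigma(y)|$. With $yy'$ denoting the coordinatewise product, let
$$E_t=\operatorname{avg}_{|I|=t}\sigma(y_I)^2=\sum_{y,y'}\sigma(y)\sigma(y')\,k_t(yy').$$
By Cauchy–Schwarz and (3),
$$\sigma(P)\le\sqrt{E_j}\le b\|\sigma\|+\Big(2\sum_{i=1}^sE_{t_i}\Big)^{1/2}.$$
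The right side is the support function of the compact convex set of functions
$$\psi+\sum_{i=1}^s\operatorname{avg}_{|I|=t_i}\beta_Iy_I,\qquad\|\psi\|_\infty\le b,\quad\sum_{i=1}^s\operatorname{avg}_{|I|=t_i}\beta_I^2\le2.$$
By the separation theorem, $P$ belongs to this set. Choose its representation of least Euclidean norm, which is a measurable choice, and set
$$G''_U=\sum_{i=1}^s\operatorname{avg}_{I\supset U,\,|I|=t_i}\beta_I\,y_{I\setminus U}.$$
Then $G''_U$ ignores $U$, $P=\psi+\operatorname{avg}_Uy_UG''_U$, and $\operatorname{avg}_U(G''_U)^2\le2s$. Together with (2), the second moment in (1) is at most $(4s+\sqrt{2s})^2\le36s^2$. ∎

# C Proof of Theorem 4

## C.1 From Signed Measures to Task Distributions

Let $K\in\{2,3\}$, $\mathcal Y=\mathbb Z_K$, $q\le m$, $j=q-1$, $L=m+q$ and $h=\lceil L/2\rceil$. For a signed measure $\sigma$ on $\mathbb Z_K^h$, let $\sigma_{-B}$ be the measure obtained by summing out the coordinates in $B$. If $\|\sigma\|=1$, define
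$$\alpha=\operatorname{avg}_{|B|=q-1}\|\sigma_{-B}\|,\qquad\gamma=\operatorname{avg}_{|U|=q}\sum_w\frac{\sigma_{-U}(w)^2}{|\sigma|_{-U}(w)},$$
with $0/0=0$. The first quantity measures how much a hidden sign matters at test time. The second measures how visible it is in training.

**Lemma 3.** *If $\gamma\le d/(8n)$, then $\mathfrak M_K(n,m,q,d)\ge6^{-q-1}\alpha$.*

*Proof.* Let $\varphi(0)=1$, $\varphi(1)=-1$ and, when $K=3$, $\varphi(2)=0$. Define probability distributions on $\mathbb Z_K^L$ by
$$\nu_\pm(w)=K^{-(L-h)}\Big(|\sigma|(w_1,\dots,w_h)\pm\sigma(w_1,\dots,w_h)\,\varphi(w_{h+1}+\dots+w_L)\Big).$$

**Tasks.** A random task of type $k\in[d]$ and sign $\pm$ is built as follows.

1. Draw independent uniform labels $y_t$ for $t\in[L^2]$.
2. For each $L$-subset $I\subset[L^2]$, independently draw $w^I\sim\nu_\pm$. Set $\pi^I=(y_t)_{t\in I}-w^I$, with $I$ in increasing order.
3. Independently split each $\pi^I$ into shares $(\pi^{I,t})_{t\in I}$ in $\mathbb Z_K^L$, uniform subject to having sum $\pi^I$.
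4. Put $x_t=(k,t,(\pi^{I,t})_{I\ni t})$. The task is the uniform distribution on the pairs $(x_t,y_t)$.

For $\zeta\in\{\pm\}^d$, let $\tau_\zeta$ draw a uniform type $k$ and use the sign $\zeta_k$. Let $\mathcal A$ consist of one Bayes-optimal algorithm for each $\tau_\zeta$.

An episode draws $L$ indices, and any $L-1$ shares of $\pi^I$ are uniform and independent of $\pi^I$. If an index repeats, the law of the episode therefore does not depend on the sign. Otherwise the indices form a set $I$, and the inputs reveal only $\pi^I$. Since the labels are uniform, $\pi^I$ is uniform and independent of $w^I$. So the inputs have the same law under both signs. Given the inputs, the labels sorted by index are $\pi^I+w$ with $w\sim\nu_\pm$. The ranks of the examples in this order form a uniform permutation.

**Information in training.** Write $H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. If some query has rank above $h$, summing out its label removes the term containing $\varphi$, and the two signs give the same law. Otherwise the query ranks form a uniform $q$-subset of $[h]$. The inequality $(\sqrt{u+v}-\sqrt{u-v})^2\le2v^2/u$ for $|v|\le u$ shows that an episode of a given type has $H^2\le2\gamma$ between the two signs.

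If $\zeta$ and $\zeta'$ differ in one coordinate, their meta-samples thus have $H^2\le2n\gamma/d\le1/4$. Their total variation distance is at most $1/2$.

**Error at test time.** Let $\Delta_{k,\pm}(A)\ge0$ be the excess of $A$ over the Bayes error for type $k$ and sign $\pm$. Consider the event that no index repeats, query 1 has rank above $h$, and the ranks $B$ of the other queries lie in $[h]$. Its probability is at least
$$\frac12\cdot\frac13\cdot\binom hj\Big/\binom{L-1}j\ge\frac16(2e)^{-j}\ge6^{-q}.$$
Fix inputs in this event. The coordinates of $w$ outside $B$ have law $K^{-(L-h)}(|\sigma|_{-B}\pm\sigma_{-B}\,\varphi)$.

Fix also the support labels. As the label of query 1 varies, $\varphi$ takes both values $\pm1$. Under either sign, the best prediction is therefore correct with mass $K^{-(L-h)}(|\sigma|_{-B}+|\sigma_{-B}|)$. For any fixed prediction, the masses under the two signs sum to at most $2K^{-(L-h)}|\sigma|_{-B}$. Summing the difference over the support labels gives $2\|\sigma_{-B}\|/K$. Conditional excess errors are nonnegative outside the event, so
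$$\Delta_{k,+}(A)+\Delta_{k,-}(A)\ge\eta:=2\cdot6^{-q}\alpha/K\quad\text{for every }A.$$

**Averaging over signs.** The excess error under $\tau_\zeta$ is $\operatorname{avg}_k\Delta_{k,\zeta_k}$. For each $k$, pair the vectors $\zeta$ that differ only at $k$. Their meta-sample laws overlap in mass at least $1/2$, so their expected values of $\Delta_{k,\zeta_k}(\mathbf A(\mathbf S))$ sum to at least $\eta/2$. The excess error averaged over $\zeta$ is at least $\eta/4\ge6^{-q-1}\alpha$. ∎

## C.2 The Two Terms of the Rate

Identify $\mathbb Z_2$ with $\{\pm1\}$.

**The term in $n$.** Let $\theta=(d/(8n))^{1/(2q)}$ and $\sigma(w)=\prod_{i\le h}w_i(1+\theta w_i)/2$. Summing out a coordinate replaces its factor by $\theta$ in $\sigma$ and by $1$ in $|\sigma|$. Thus $\|\sigma\|=1$, $\gamma=\theta^{2q}=d/(8n)$, and
$$\alpha=\theta^{q-1}\ge8^{-1/2}(d/n)^{\frac{q-1}{2q}}.$$

**The term in $m$.** Let $\sigma^0(w)=2^{-h}\sum_{|B|=j}w_{[h]\setminus B}$. Summing out any $q$ coordinates annihilates every term. Summing out a $j$-set leaves exactly one term, of norm one. Orthogonality of the monomials gives $\|\sigma^0\|\le\binom hj^{1/2}$. Since $h\le m$, the normalized measure has $\gamma=0$ and
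$$\alpha\ge\binom hj^{-1/2}\ge\Big(\frac q{2em}\Big)^{\frac{q-1}2}.$$

Applying Lemma 3 to both measures proves the first statement of Theorem 4.

## C.3 Inductive Algorithms

Let $q=2$ and $\theta=(d/(8n))^{1/4}$. Modify steps 2 and 3 above. For each $(m+1)$-subset $J\subset[L^2]$, share the bit $\pi^J=\zeta_k\,\xi_J\,y_J$ multiplicatively among the members of $J$. Here the $\xi_J$ are independent signs with mean $\theta$. Let $\mathcal A$ consist of the Bayes-optimal inductive algorithms.

With probability at least $1/2$, the support and query 1 have distinct indices. The data seen by an inductive algorithm then have the same law under both signs. Given these data, the query label has mean $\zeta_k\theta$ times a known sign. Hence $\Delta_{k,+}+\Delta_{k,-}\ge\theta/2$.

A training episode with a repeated index reveals at most one $\pi^J$. This bit contains an unobserved uniform label as a factor, so it carries no information. Without repeats, the index set $I$ reveals the bits
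$$\pi^{I\setminus\{t\}}=(\zeta_ky_I)\,u_t,\qquad u_t=\xi_{I\setminus\{t\}}\,y_t,\qquad t\in I.$$
Reveal $\zeta_ky_I$ and all the $u_t$ as well. The joint law of the $u_t$ and the support labels does not depend on $\zeta_k$. Given them, the two query labels are independent with means $\theta u_t$. So $\zeta_ky_I$ has mean $\zeta_k\theta^2$ times a known sign, and $H^2\le2\theta^4$ for an episode of type $k$. The averaging step of Lemma 3 now gives excess error at least $\theta/8$. ∎

# D Proof of Theorem 5

## D.1 Lower Bound

It suffices to treat $K=3$, since further labels can be left unused. Keep the notation of Appendix C. Here $h\ge5q$. We construct a measure with $\gamma=0$ and $\alpha\ge22^{-q}$, after which Lemma 3 gives the claim. The idea is to start with a binary code that leaks its secret slightly, and to use the third symbol to cancel the leak exactly.

Let $k=\lfloor3(h+1)/5\rfloor$, and draw $v_1,\dots,v_h$ independently and uniformly from $\mathbb F_2^k$. For $I\subset[h]$, define a signed measure on $\{0,1\}^I$ by
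$$\mu_I(w)=\operatorname{avg}_{u\in\mathbb F_2^k}(-1)^{u_1}\,\mathbf 1\big[\langle u,v_i\rangle=w_i\text{ for all }i\in I\big].$$
Summing out $i\in I$ turns $\mu_I$ into $\mu_{I\setminus\{i\}}$.

If the first basis vector lies in the span of $(v_i)_{i\in I}$, then $w$ determines $u_1$, and $\|\mu_I\|=1$. Otherwise some $u'$ with $u'_1=1$ is orthogonal to all these $v_i$, and translating $u$ by $u'$ shows that $\mu_I=0$. A union bound over linear combinations gives
$$\mathbb E\|\mu_I\|\le\min\{1,2^{|I|-k}\}.$$
For $|I|=k$, the probability of full rank gives $\mathbb E\|\mu_I\|\ge\prod_{t\ge1}(1-2^{-t})>0.28$.

Let $Q(a)=\binom{a-k}{j}$, regarded as a polynomial of degree $j$ in $a$. Let $\delta_2$ be the point mass at the symbol $2$. On $\{0,1,2\}^h$, define
$$\sigma^0=\sum_{I\subset[h]}(-1)^{|I|}\,Q(|I|)\ \mu_I\otimes\delta_2^{\otimes([h]\setminus I)}.$$
The summands have disjoint supports. Summing out a coordinate $i$ merges the terms for $I$ and $I\cup\{i\}$. The result has the same form on the remaining coordinates, with $Q(a)$ replaced by $Q(a)-Q(a+1)$. After $j$ such steps the polynomial is $(-1)^j$, and after $q=j+1$ steps it is zero. Therefore
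$$\sigma^0_{-U}=0\quad(|U|=q),\qquad\|\sigma^0_{-B}\|=\sum_{I\subset[h]\setminus B}\|\mu_I\|\quad(|B|=j).$$

For $0\le i<j$, we have $h-k-i\ge2h/5-q\ge h/5$. Keeping only the terms with $|I|=k$ gives
$$\mathbb E\|\sigma^0_{-B}\|\ge0.28\binom{h-j}k=0.28\binom hk\prod_{i=0}^{j-1}\frac{h-k-i}{h-i}\ge0.28\cdot5^{-j}\binom hk.\tag{4}$$
By the choice of $k$, we have $\binom h{k+t}\le(2/3)^t\binom hk$ and $\binom h{k-t}\le(3/2)^t\binom hk$ for $t\ge0$. Hence
$$\mathbb E\|\sigma^0\|\le\binom hk\Big[\sum_{t\ge0}\binom tj\Big(\frac23\Big)^t+\sum_{t\ge1}\binom{t+j-1}j\Big(\frac34\Big)^t\Big]=\binom hk\big(3\cdot2^j+3\cdot4^j\big).\tag{5}$$
Since $0.28/(6\cdot20^j)>22^{-q}$, inequalities (4) and (5) give a choice of the $v_i$ for which $\operatorname{avg}_B\|\sigma^0_{-B}\|>22^{-q}\|\sigma^0\|$. This $\sigma^0$ is nonzero, and normalizing it gives the required measure.

## D.2 Upper Bound

The claim is trivial for $q\le6$. Otherwise, use the window of Appendix B.1 with three labels, $j=q-1$ and $N=\lfloor j/6\rfloor$. Let $\mathcal V$ be the span of the functions on $\mathbb Z_3^W$ that depend on at most $N-1$ coordinates. Suppose that $\sigma$ annihilates $\mathcal V$ and $\|\sigma\|=1$. Let $a(y,y')$ count the coordinates where $y$ and $y'$ agree. By Cauchy–Schwarz,
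$$\sigma(F)^2\le3^N\operatorname{avg}_B\sum_w\sigma_{-B}(w)^2=3^N\sum_{y,y'}\sigma(y)\sigma(y')\binom{a(y,y')}N\Big/\binom WN.$$
For fixed $y'$, every polynomial in $a(y,y')$ of degree below $N$ belongs to $\mathcal V$. We may therefore replace $N!\binom aN$ by the monic Chebyshev polynomial of degree $N$ on $[0,W]$, whose supremum norm is $2(W/4)^N$. Since $N!\binom WN\ge j^N$ and $W\le7j/6$,
$$\sigma(F)^2\le2\Big(\frac{3W}{4j}\Big)^N\le2\Big(\frac78\Big)^N=:b^2.$$

By duality, there is $G\in\mathcal V$ with $\|F-G\|_\infty\le b$, and so $\|G\|_\infty\le3$. The map $(g_U)_U\mapsto\operatorname{avg}_Ug_U$, on families in which $g_U$ ignores $U$, has image $\mathcal V$. A fixed linear right inverse writes $G$ in this form, with all $g_U$ bounded by a constant depending only on $q$. Evaluating $g_U$ at the observed $U$ gives a $(b,V)$-surrogate with $V$ depending only on $q$. Theorem 1 then yields
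$$\limsup_{n\to\infty}\mathfrak M_3(n,m,q,d)\le2b\le4\,(7/8)^{q/12}.\qquad∎$$
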